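# Lossless Sparse FEONet: The Optimal Stability Constant at Receptive-Field Depth on Planar Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the sparse finite element operator network of S. Ko, J. Kim and D. Shin (arXiv:2601.00672), which has one neuron per degree of freedom and connects only nearby nodes. Its stability is certified by the product of the spectral norms of its layers. For a network representing the inverse of a finite element matrix $A$, this product is at least $\|A^{-1}\|$. We ask how deep the network must be to attain equality. On a shape-regular planar mesh with $N$ nodes and graph diameter $D$, we prove that $O(D\log(2+N/D^2))$ nearest-neighbor layers suffice for every invertible $A$, with no extra neurons and no dependence on conditioning. On quasi-uniform meshes this is the optimal order $h^{-1}$, whereas the singular value decomposition gives $h^{-2}$. The key idea is a form of static condensation in which every factor is a contraction. We also show that the result fails for translation-invariant layers, which lose a factor of at least $c/h$ at every depth. On three-dimensional grids we attain equality at depth $O(h^{-3/2})$.

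## 1 Introduction

The finite element operator network (FEONet) of [14] learns the map from the data of a partial differential equation to the coefficients of its finite element solution. For a linear problem this map is $F\mapsto A^{-1}F$. Ko, Kim and Shin [13] proposed a sparse version whose independent, unshared weights follow the mesh, and gave two guarantees for it. The first is that $A^{-1}$ is a finite product of admissible weight matrices. The second bounds the sensitivity of a ReLU network by

$$C_S=\prod_{\ell=1}^L\|W^{(\ell)}\|,$$

a quantity that they estimate for Gaussian weights at fixed depth.

These guarantees concern different weights. The factorization behind the first has no control on norms, and the random weights in the second do not solve the equation. Moreover, the depth must grow like $h^{-1}$ for the receptive field to cover the mesh. A loss of one percent per layer would then make $C_S$ exponentially large. This leads to our question: *can a sparse network represent $A^{-1}$ exactly, have the smallest possible constant $C_S=\|A^{-1}\|$, and be no deeper than its receptive field requires?* Layerwise norm constraints are known to restrict ReLU networks in other settings [4].

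Earlier work addresses parts of this question. Realizations of linear maps by local interactions are studied in [8, 12, 21], without the norm identity. Nested dissection [10] runs in time $O(h^{-1})$ on a planar processor array [20]. It and its rank-structured relatives [6, 11, 18] give block-sparse factorizations of $A^{-1}$, but the norms of their triangular factors need not multiply to $\|A^{-1}\|$. The orthogonal embeddings of Dewilde and van der Veen [9] realize one-dimensional contractive systems without loss, using additional channels. At the width prescribed in [13], the best general construction with $C_S=\|A^{-1}\|$ that we know of implements the singular value decomposition by parallel Givens rotations [7, 17]. Its depth is of order $N$, that is, $h^{-2}$ in the plane and $h^{-3}$ in space.

Our contributions are the following. First, we answer the question affirmatively on quasi-uniform planar meshes, and up to a logarithmic factor in depth on all shape-regular planar meshes (Theorem 4.1). The matrix may be nonsymmetric, indefinite or nearly singular. Next, we show that a product of convolution layers with the same width and stencil has $C_S\ge ch^{-1}\|A^{-1}\|$ at every depth, even if it only approximates $A^{-1}$ (Theorem 4.6). Lastly, we attain the optimal constant at depth $O(h^{-3/2})$ on three-dimensional grids (Theorem 4.7). We do not know whether this last exponent is optimal.

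Section 2 fixes the setting, and Section 3 describes the factorization method. Section 4 proves the three theorems, and Section 5 lists open questions.

## 2 Preliminaries

All matrices are real, and $\|\cdot\|$ is the Euclidean or spectral norm. A *contraction* is a matrix of norm at most one. Let $G=(V,E)$ be a connected graph with $N\ge2$ vertices, diameter $D$ and degrees at most $\Delta$. For $S\subseteq V$, we write $G[S]$ for the induced subgraph, $\partial S$ for the set of edges leaving $S$, and $P_S$ for the coordinate projection onto $\mathbb R^S$. A set $S$ is *connected* if $G[S]$ is. A matrix *acts on $S$* if it has the form $M\oplus I$ on $\mathbb R^S\oplus\mathbb R^{V\setminus S}$.

### 2.1 Meshes and finite element matrices

**Definition 2.1.** We call $G$ a *mesh graph* with parameters $(\Delta,g)$ if it is planar and its cycle space over $\mathbb F_2$ is spanned by triangles and at most $g$ further elements.

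Consider a shape-regular conforming triangulation of a polygon with $g$ holes, and assume that the graph of its interior vertices is connected. This is a mesh graph, because shape regularity bounds the degrees and each bounded face is a mesh triangle or contains a hole. Quasi-uniformity is not required.

A matrix is *$G^q$-sparse* if its $(u,v)$ entry vanishes whenever $\operatorname{dist}(u,v)>q$. Piecewise linear finite element matrices have $q=1$. Allowing $q>1$ accommodates higher-order elements and systems, since additional unknowns can be attached to $G$ as leaves.

**Definition 2.2.** Let $\rho\ge1$. A matrix $T$ has *interface rank at most $\rho$* if

$$\operatorname{rank}[P_S,T]\le\rho\,|\partial S|\qquad\text{for all }S\subseteq V,$$

where $[P,T]=PT-TP$.

The rank on the left equals $\operatorname{rank}T_{S,S^c}+\operatorname{rank}T_{S^c,S}$. If $A$ is $G^q$-sparse, the nonzero rows of $[P_S,A]$ lie within distance $q$ of $\partial S$. Hence $A$ has interface rank at most some $\rho(\Delta,q)$. If $A$ is invertible, the same holds for $A^{-1}$, because

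$$[P_S,A^{-1}]=-A^{-1}[P_S,A]A^{-1}.\tag{1}$$

Our constructions use no other property of $A$.

### 2.2 Sparse networks

Let $r\ge1$ be the connectivity level, denoted $C_\ell$ in [13]. A sparse network of depth $L$ is given by

$$z^{(0)}=F,\qquad z^{(\ell)}=\sigma\big(W^{(\ell)}z^{(\ell-1)}+b^{(\ell)}\big),\qquad \mathcal N(F)=z^{(L)}+b^{(L+1)},$$

with $G^r$-sparse weights $W^{(\ell)}\in\mathbb R^{N\times N}$. If $\sigma$ has Lipschitz constant $L_\sigma$, then for all inputs

$$\|\mathcal N(F)-\mathcal N(\hat F)\|\le C_S\|F-\hat F\|,\qquad C_S:=L_\sigma^L\prod_{\ell=1}^L\|W^{(\ell)}\|.$$

Suppose that $\mathcal N(F)=A^{-1}F$ on a set with nonempty interior. Then

$$C_S\ge\|A^{-1}\|,\qquad\text{and}\qquad L\ge D/r\ \text{ if $A^{-1}$ has no zero entry}.\tag{2}$$

The second bound holds because each output depends only on inputs within distance $rL$. It applies to every irreducible nonsingular M-matrix, including the Poisson matrix on the uniform mesh of [13].

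We shall use two kinds of $G$-sparse contractions.

**Definition 2.3.** A *Givens layer* is a direct sum of orthogonal $2\times2$ blocks on the edges of a matching of $G$ and of entries $\pm1$ on the other vertices. A *damping layer* is a diagonal matrix with entries in $(0,1]$.

## 3 Methodology: Contractive Condensation

Static condensation removes the interior unknowns of a subdomain by triangular transformations. We replace these by contractions, chosen so that the remaining matrix is also a contraction. To do so, we extract from the defect $I-T^\top T$ a positive semidefinite part supported in the subdomain. This step is related to the shorted operators of [3].

**Lemma 3.1 (Contractive condensation).** *Let $T$ be an invertible contraction, $S\subseteq V$, and $\tau=\operatorname{rank}[P_S,T]$. There is a set $S_0\subseteq S$ with $|S\setminus S_0|\le\tau$ and a factorization*

$$T=U\,T'K$$

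*into invertible contractions, where $U$ is orthogonal, $U$ and $K$ act on $S$, and $T'$ acts on $V\setminus S_0$.*

*Proof.* The subspace

$$\mathcal E=\{x\in\mathbb R^S:\ T_{S^c,S}\,x=0,\ \ (T_{S,S^c})^\top T_{S,S}\,x=0\}$$

has dimension at least $|S|-\tau$. For $x\in\mathcal E$, both $Tx$ and $T^\top Tx$ lie in $\mathbb R^S$.

Put $\Gamma=I-T^\top T\succeq0$. Let $\Pi$ be the orthogonal projection onto $\Gamma^{1/2}\mathcal E$, and define $\Gamma_0=\Gamma^{1/2}\Pi\Gamma^{1/2}$. Then $0\preceq\Gamma_0\preceq\Gamma$, and $\Gamma_0x=\Gamma x$ for $x\in\mathcal E$. The range of the symmetric matrix $\Gamma_0$ lies in $\Gamma\mathcal E\subseteq\mathbb R^S$. Therefore $K_0=(I-\Gamma_0)^{1/2}$ acts on $S$, and

$$0\prec T^\top T\preceq K_0^2\preceq I,\qquad \|K_0x\|=\|Tx\|\quad(x\in\mathcal E).\tag{3}$$

Choose $S_0\subseteq S$ with $|S_0|=\dim\mathcal E$, and a basis $(x_v)_{v\in S_0}$ of $\mathcal E$ for which the vectors $Tx_v$ are orthonormal. By (3), the vectors $K_0x_v$ are orthonormal too. Both families lie in $\mathbb R^S$, so there are orthogonal matrices $U,Q$ acting on $S$ with $Ue_v=Tx_v$ and $QK_0x_v=e_v$.

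Set $K=QK_0$ and $T'=U^\top TK^{-1}$. By (3), both are invertible contractions. Moreover, $T'e_v=e_v$ for $v\in S_0$. A contraction with a diagonal entry equal to one has no other nonzero entry in that row or column. Thus $T'$ acts on $V\setminus S_0$. ∎

We apply the lemma recursively, from small subdomains to large ones.

**Definition 3.2.** A *dissection* of height $J$ is a sequence $\mathcal P_0=\{V\},\mathcal P_1,\dots,\mathcal P_J$ of partitions of $V$ into connected sets. Each partition refines the preceding one, and $\mathcal P_J$ consists of singletons. The *children* of $R\in\mathcal P_j$ are the members of $\mathcal P_{j+1}$ contained in $R$. Let $b_j(R)$ be the sum of $|\partial R'|$ over these children $R'$. The *cost* of the dissection is

$$\sum_{j=0}^{J-1}\ \max_{R\in\mathcal P_j}\big(\operatorname{diam}G[R]+b_j(R)\big).$$

**Proposition 3.3.** *Let $T$ be an invertible contraction of interface rank at most $\rho$. For every dissection,*

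$$T=U_{J-1}\cdots U_0\,K_0\cdots K_{J-1},\tag{4}$$

*where $U_j$ is orthogonal, $K_j$ is an invertible contraction, and both are block diagonal with respect to $\mathcal P_j$. Their blocks on $R\in\mathcal P_j$ act on at most $\rho\,b_j(R)$ vertices.*

*Proof.* For $j=J,\dots,0$, we construct an invertible contraction $T_j$ acting on a set $Y_j$, with two properties:

1. $|Y_j\cap R|\le\rho|\partial R|$ for every $R\in\mathcal P_j$.
2. $\operatorname{rank}[P_X,T_j]=\operatorname{rank}[P_X,T]$ whenever $X$ is a union of members of $\mathcal P_j$.

Start with $T_J=T$ and $Y_J=V$. Given $T_{j+1}$, take the sets $R\in\mathcal P_j$ one at a time. Apply Lemma 3.1 to the current matrix with $S=R\cap Y_{j+1}$, and replace that matrix by $T'$. Property 1 at level $j+1$ gives $|S|\le\rho\,b_j(R)$.

The extracted factors are invertible and act on $S$. They commute with $P_X$ for every union $X$ of members of $\mathcal P_j$, so property 2 is preserved. They also leave previously removed coordinates undisturbed.

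When $R$ is processed, the current matrix is the identity on $R\setminus S$. Its commutators with $P_S$ and $P_R$ therefore coincide, and $\tau\le\rho|\partial R|$. Deleting all the sets $S_0$ from $Y_{j+1}$ gives $Y_j$ with property 1.

Collecting the factors yields $T_{j+1}=U_jT_jK_j$. Since $\partial V=\emptyset$, we end with $Y_0=\emptyset$ and $T_0=I$. ∎

It remains to express the blocks in (4) by local layers. The next lemma adapts pipelined Givens elimination [17] to trees.

**Lemma 3.4.** *Let $H$ be a connected graph with diameter $d$ and degrees at most $\Delta$.*

*(a) Any $m$ orthonormal vectors on $H$ can be mapped to any other $m$ orthonormal vectors, in order, by $O(\Delta(d+m))$ Givens layers.*

*(b) An invertible contraction acting on $m$ vertices of $H$ is a product of $O(\Delta(d+m))$ Givens layers and one damping layer. For an orthogonal matrix, the damping layer is unnecessary.*

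*Proof.* (a) Take a breadth-first spanning tree and a proper coloring $\chi$ of its edges by $1,\dots,\Delta$. Distances below are measured in this tree. List its vertices $v_1,v_2,\dots$ in depth-first postorder. Transposes of Givens layers are Givens layers, so it suffices to map given orthonormal vectors $x_1,\dots,x_m$ to $e_{v_1},\dots,e_{v_m}$.

We perform $m$ sweeps. Before sweep $j$, each $x_i$ with $i<j$ has become $\pm e_{v_i}$. By orthogonality, the image of $x_j$ is supported on the tree left after deleting $v_1,\dots,v_{j-1}$. Root that tree at $v_j$, and process its edges from the farthest to the nearest, breaking ties by $\chi$. On each edge, apply a rotation that annihilates the entry at the farther endpoint. This produces $\pm e_{v_j}$.

To overlap the sweeps, put

$$t_1=2d,\qquad t_{j+1}=t_j+\operatorname{dist}(v_j,v_{j+1})+2.$$

In sweep $j$, schedule an edge $e$ whose nearer endpoint has distance $a$ from $v_j$ at time $\Delta(t_j-a)+\chi(e)$.

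Fix a vertex $u$ and write $d_j=\operatorname{dist}(u,v_j)$. The rotations of sweep $j$ involving $u$ occur at distinct times, in the required order, within

$$\big(\Delta(t_j-d_j),\ \Delta(t_j-d_j+2)\big].$$

The triangle inequality gives $t_{j+1}-d_{j+1}\ge t_j-d_j+2$, so these intervals are disjoint and increasing. Hence simultaneous rotations are disjoint, and rotations sharing a vertex keep their sequential order. The product is unchanged.

Between finishing $v_1$ and finishing $v_m$, the depth-first traversal makes $m-1$ upward steps and at most $m-1+d$ downward steps. Thus $t_m\le3d+4m$. The schedule has at most $\Delta(t_m+1)$ layers, and one more layer corrects the signs.

(b) Choose a connected set $X$ of $m$ vertices. By (a), some product $Q$ of Givens layers sends the $m$ relevant coordinate vectors to those of $X$. If $K$ is the given matrix, then $QKQ^\top$ acts on $X$. Take its singular value decomposition on $X$, and apply (a) to the two orthogonal factors inside $H[X]$, whose diameter is less than $m$. ∎

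The blocks of $U_j$, and those of $K_j$, can be implemented simultaneously in the disjoint graphs $G[R]$. After padding with identities, the damping layers for $K_j$ occur at the same time. We obtain the following statement, which does not require planarity.

**Proposition 3.5.** *Suppose that $G$ has a dissection of height $J$ and cost $\omega$. Then every invertible contraction of interface rank at most $\rho$ is a product of $O(\Delta\rho\,\omega)$ Givens layers and $J$ damping layers.*

## 4 Theoretical Analysis

### 4.1 Optimal stability on planar meshes

Our main result attains the first bound in (2) exactly. It attains the second up to a constant whenever $N=O(D^2)$.

**Theorem 4.1 (Lossless representation).** *Let $G$ be a mesh graph with parameters $(\Delta,g)$, and let $A$ be any invertible $G^q$-sparse matrix. There is a constant $C=C(\Delta,g,q)$ such that*

$$A^{-1}=\|A^{-1}\|\,X_M\cdots X_1,\qquad M\le C\,D\log\Big(2+\frac N{D^2}\Big),\tag{5}$$

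*where at most $C\log N$ of the factors are damping layers and the others are Givens layers.*

*Consequently, for every connectivity level $r$ and every compact set $\mathcal K\subset\mathbb R^N$, there is a sparse ReLU network of depth $\lceil M/r\rceil$ such that*

$$\mathcal N(F)=A^{-1}F\quad(F\in\mathcal K),\qquad C_S=\|A^{-1}\|.$$

By Proposition 3.5, the task is to construct a dissection of small cost. We use two published results on planar graphs.

**(P1)** (Lipton and Tarjan [15, Lemma 2 and its proof].) Given a connected planar graph with a rooted spanning tree and nonnegative vertex weights, there are two tree paths starting at the root whose removal leaves components each carrying at most $2/3$ of the total weight.

**(P2)** (Abraham, Gavoille, Malkhi and Wieder [1].) There is an absolute constant $c_0$ with the following property. For $s\ge1$, the vertices of a planar graph with $m$ edges can be partitioned into sets inducing connected subgraphs of diameter at most $s$, with at most $c_0m/s$ edges between different sets.

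We also need to control distances inside a subdomain. The following argument is of the kind used by Timár [19] to prove connectivity of boundaries.

**Lemma 4.2.** *If $R$ and $V\setminus R$ are nonempty connected sets in a mesh graph, then*

$$\operatorname{diam}G[R]\le|\partial R|+2(g+1)D.$$

*Proof.* Let $B\subseteq R$ consist of the vertices incident to $\partial R$, and let $B_1,\dots,B_k$ be the components of $G[B]$. Let $E_i$ be the set of edges of $\partial R$ incident to $B_i$.

A triangle contains zero or two edges of $\partial R$. In the latter case, their endpoints in $R$ are equal or adjacent, so both edges belong to the same $E_i$. Hence every union of sets $E_i$ meets every triangle in an even number of edges.

Even intersection with the remaining generators of the cycle space imposes at most $g$ linear conditions over $\mathbb F_2$ on such a union. A union satisfying them is orthogonal to the cycle space, so it is a cut. Since $R$ and $V\setminus R$ are connected, the only cuts contained in $\partial R$ are $\emptyset$ and $\partial R$. Thus $k\le g+1$.

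Following a shortest path to $V\setminus R$ shows that every vertex of $R$ is within distance $D$ of $B$ in $G[R]$. A shortest path in $G[R]$ has at most $|B_i|+2D$ vertices within that distance of $B_i$. Summing over $i$ proves the claim. ∎

**Proposition 4.3.** *A mesh graph has a dissection of height $O(\log N)$ and cost $O(D\log(2+N/D^2))$, with constants depending only on $\Delta$ and $g$.*

*Proof.* There are two stages. Throughout, a singleton is its own only child and contributes at most $\Delta$ to the maximum in the cost. Note that $b_j(R)$ equals $|\partial R|$ plus twice the number of edges between different children.

*Stage 1: reduction to size $D^2$.* Fix a breadth-first tree of $G$ with root $o$. We maintain that every nonsingleton part $R$ has $|\partial R|\le15\Delta D$, and that $V\setminus R$ is either empty or a connected set containing $o$.

Apply (P1) twice to this tree. First give weight one to each vertex of $R$. Then weight each vertex of $R$ by its number of edges in $\partial R$. All other weights are zero. The union $Z$ of the four paths has at most $5D$ vertices. The children of $R$ are the components of $G[R\setminus Z]$ and the singletons of $R\cap Z$.

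Each component $R'$ satisfies

$$|R'|\le\tfrac23|R|,\qquad |\partial R'|\le\tfrac23|\partial R|+5\Delta D\le15\Delta D.$$

Its complement is connected and contains $o$. Indeed, this is true of $(V\setminus R)\cup Z$, and every other component is adjacent to that set.

At most $5\Delta D$ edges join different children. Together with Lemma 4.2, this shows that each round costs $O(D)$. After $O(\log(2+N/D^2))$ rounds, every part has at most $D^2$ vertices.

*Stage 2: geometrically decreasing costs.* Put $\gamma=5\Delta+4c_0$. Call a connected set $R$ *$s$-small* if

$$|R|\le s^2,\qquad\operatorname{diam}G[R]\le s,\qquad|\partial R|\le6\gamma s.$$

By Lemma 4.2, all nonsingleton parts left by Stage 1 are $s_0$-small for some $s_0=O(D)$.

Let $R$ be an $s$-small nonsingleton, so that $s\ge\sqrt2$. Apply (P1) to a breadth-first tree of $G[R]$, with the same two weightings as above. This gives a set $Z$ of at most $5s$ vertices. Then apply (P2) to $G[R\setminus Z]$ with diameter bound $s'=5s/6$. The children of $R$ are the resulting sets and the singletons of $Z$.

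By planarity, $G[R]$ has at most $3s^2$ edges. Hence at most $\gamma s$ edges join different children. A nonsingleton child $R'$ lies in a component of $G[R\setminus Z]$, so

$$|R'|\le\tfrac23s^2\le(s')^2,\qquad|\partial R'|\le4\gamma s+\gamma s=6\gamma s'.$$

Thus $R'$ is $s'$-small, and the round costs $O(s)$. After $O(\log s_0)$ rounds only singletons remain. The costs of these rounds sum to $O(s_0)=O(D)$. ∎

*Proof of Theorem 4.1.* By (1), the contraction $A^{-1}/\|A^{-1}\|$ has interface rank at most $\rho(\Delta,q)$. Propositions 3.5 and 4.3 give (5).

Multiply the factors in consecutive groups of at most $r$, and absorb the scalar $\|A^{-1}\|$ into the last group. This gives $G^r$-sparse matrices $W^{(1)},\dots,W^{(L)}$ with product $A^{-1}$, where $L=\lceil M/r\rceil$. The product of their norms is at most $\|A^{-1}\|$, and hence equal to it.

As in [13], biases keep the ReLU in its linear range. Choose $a$ larger than the modulus of every entry of $W^{(\ell)}\cdots W^{(1)}F$, for all $\ell$ and all $F\in\mathcal K$. Set

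$$b^{(1)}=a\mathbf 1,\qquad b^{(\ell)}=a\mathbf 1-aW^{(\ell)}\mathbf 1\quad(2\le\ell\le L),\qquad b^{(L+1)}=-a\mathbf 1.$$

By induction, $z^{(\ell)}=W^{(\ell)}\cdots W^{(1)}F+a\mathbf 1$ for $F\in\mathcal K$ and $\ell\ge1$. Thus $\mathcal N(F)=A^{-1}F$ on $\mathcal K$. ∎

**Remark 4.4 (Meshes).** Let $h$ be the largest element diameter on a fixed domain. Then $D\gtrsim h^{-1}$, so $M=O(D)$ whenever $N=O(h^{-2})$. In particular, $M=O(h^{-1})$ on quasi-uniform meshes. On strongly graded meshes with $D=O(\log N)$, the theorem gives $M=O(\log^2N)$.

**Remark 4.5 (Consequences).** The factorization (5) has three further uses.

1. *Conditioning.* Every product $Y$ of consecutive factors in (5) has its singular values in $[1/\operatorname{cond}(A),1]$. Indeed, write $T=A^{-1}/\|A^{-1}\|=XYZ$ with contractions $X,Z$. Then $Y^{-1}=ZT^{-1}X$.
2. *Rounding.* Changing each nonzero entry of the factors by at most $\eta$ changes their product by at most $(1+2\eta)^M-1$. Thus $\log_2(M/\varepsilon)+O(1)$ bits per weight give relative operator error $\varepsilon$, whatever the condition number of $A$.
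3. *Smooth activations.* Suppose that $\sigma\in C^1$ and $|\sigma'(t_0)|=L_\sigma>0$ for some $t_0$, as for tanh, GELU and Swish. Following [13], insert $u\mapsto(\sigma(t_0+\delta u)-\sigma(t_0))/(\delta\sigma'(t_0))$ componentwise after each $W^{(\ell)}$, and merge consecutive affine maps. As $\delta\to0$, the network converges to $A^{-1}$ uniformly on $\mathcal K$. Its constant $C_S$, including the scalar output weight, equals $\|A^{-1}\|$ for every $\delta$.

### 4.2 Shared weights cannot be lossless

The layers above vary from node to node, even when the equation has constant coefficients. We now show that they must.

Consider $-\Delta u+u=f$ on the unit torus. Use piecewise linear elements with lumped mass on the uniform right-triangle mesh with $h=1/n$. Then $A$ is the five-point matrix plus $h^2I$, and $\|A^{-1}\|=h^{-2}$. A *convolution layer* is a $G^r$-sparse $N\times N$ matrix that commutes with the grid translations.

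The dissection into dyadic boxes has cost $O(n)$. By Proposition 3.5, unshared weights therefore attain the optimal constant at depth $O(h^{-1})$ on this mesh too.

**Theorem 4.6.** *For every $r$ there is $c=c(r)>0$ such that, for all $n\ge3$, all $L$ and all convolution layers $W_1,\dots,W_L$,*

$$\|W_L\cdots W_1-A^{-1}\|\le c\,\|A^{-1}\|\quad\Longrightarrow\quad\prod_{\ell=1}^L\|W_\ell\|\ge\frac ch\,\|A^{-1}\|.$$

The idea is that, at low frequencies, the logarithm of the symbol of a stable product is nearly a polynomial of bounded degree. This is false for $A^{-1}$.

*Proof.* All constants depend only on $r$. Bounded values of $n$ are covered by decreasing $c$, so let $n$ be large. After rescaling one layer, we may assume that $\|W_L\cdots W_1-h^2A^{-1}\|\le\varepsilon$, with $\varepsilon$ sufficiently small.

Put $m=2r+1$. We use the Fourier modes with frequencies $(\theta_j,0)$, where $\theta_j=2\pi j/n$ and $0\le j\le m$. On these modes, $h^2A^{-1}$ has eigenvalues $(1+t_j)^{-1}$, where $t_j=4n^2\sin^2(\theta_j/2)$. Since $t_j\to4\pi^2j^2$, these numbers are bounded and uniformly separated.

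The corresponding eigenvalue of $W_\ell$ is $w_\ell(\theta_j)$, where

$$w_\ell(\theta)=\sum_{|k|\le r}a_{\ell k}e^{ik\theta},\qquad a_{\ell k}\in\mathbb R,\qquad|a_{\ell k}|\le\|W_\ell\|.$$

The last bound follows by discrete Fourier inversion. For small $\varepsilon$, none of these eigenvalues vanishes, and $\prod_\ell|w_\ell(0)|\ge1/2$. Divide each $W_\ell$ by $w_\ell(0)$, and then set $\lambda_\ell=\|W_\ell\|^2\ge1$ and $\Lambda=\prod_\ell\lambda_\ell$. It suffices to bound $h^2\Lambda$ from below.

The function $|w_\ell(\theta)|^2$ is a cosine polynomial of degree at most $2r$. It is therefore a polynomial $p_\ell(t)$ of degree at most $2r$ in $t=4n^2\sin^2(\theta/2)$. The coefficient bound gives

$$|p_\ell(t_j)-1|\le C_1h^2\lambda_\ell.$$

We may assume that $C_1h^2\Lambda\le1/2$, since otherwise we are done. The numbers $y_{\ell j}=\log p_\ell(t_j)$ then satisfy

$$|y_{\ell j}|\le2C_1h^2\lambda_\ell\le1,\qquad y_{\ell j}\le\log\lambda_\ell,\qquad\sum_\ell y_{\ell j}=-2\log(1+t_j)+O(\varepsilon).\tag{6}$$

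The last two relations imply $\sum_\ell|y_{\ell j}|\le2\log\Lambda+C$. Separate the layers according to whether $\lambda_\ell\le2$. A sum of numbers exceeding two is at most their product, so

$$\sum_\ell y_{\ell j}^2\le4C_1h^2(2\log\Lambda+C)+4C_1^2h^4\Lambda^2\le C'h^2\Lambda.\tag{7}$$

Let $\mathcal D$ be the divided difference at $t_0,\dots,t_m$. Its coefficients are bounded, and it annihilates each $p_\ell-1$. Since $|e^y-1-y|\le y^2$ for $|y|\le1$, equations (6) and (7) give

$$\big|\mathcal D[\log(1+t)]\big|\le C''(h^2\Lambda+\varepsilon).$$

The left side equals $1/(m(1+\xi)^m)$ for some $\xi\in[t_0,t_m]$, so it is bounded away from zero. For sufficiently small $\varepsilon$, the same is true of $h^2\Lambda$. ∎

The theorem concerns linear factorizations with one channel, which is the width used in [13]. It does not cover convolutional networks with additional channels.

### 4.3 Three-dimensional grids

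On a cubic grid of side $n$, Proposition 3.5 gives depth $O(n^2)$. We improve this by using the condensed nodes as temporary workspace and then restoring their contents. The tool is oblivious amplitude amplification [5]. Rosenthal [16] used amplitude amplification for a related square-root saving in quantum circuit depth.

**Theorem 4.7.** *Let $G$ be the grid graph on $\{1,\dots,n\}^3$, and let $A$ be invertible and $G^q$-sparse. Then $A^{-1}/\|A^{-1}\|$ is a product of at most $C(q)\,n^{3/2}$ Givens and damping layers. Hence the network conclusion of Theorem 4.1 holds with $M\le C(q)\,n^{3/2}$.*

*Proof.* Apply Proposition 3.3 to the dissection obtained by halving each side as evenly as possible. At level $j$, the boxes have sides $s$ or $s+1$, where $s=\lfloor n/2^j\rfloor$. Each block in (4) acts on $O(s^2+1)$ vertices of its box. Lemma 3.4 handles $s\le2$. For $s\ge3$, it suffices to implement a block in $O(s^{3/2})$ layers inside its box, since these costs sum geometrically.

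*Step 1: reduction to a face.* Put $k=s-1$ and $[k]=\{1,\dots,k\}$. Choose a sub-box $[k]^2\times[k+1]$ with face $\Phi=[k]^2\times\{1\}$. By the singular value decomposition, we need only treat orthogonal blocks.

Split the relevant coordinates into $O(1)$ groups of size at most $k^2/2$. Block QR elimination expresses the block as a product of $O(1)$ orthogonal matrices, each acting on at most two groups. Every permutation of the box is a product of $O(s)$ layers of disjoint adjacent transpositions [2]. We may therefore assume that the orthogonal matrix $U$ to be implemented acts on $\Phi$.

*Step 2: an attenuated copy.* Let $Q$ be any orthogonal matrix on $\mathbb R^\Phi$. Put $p=\lceil\sqrt k\rceil$ and $\theta=\pi/(4p+2)$, so that $k\sin^2\theta\le1$. Define an orthogonal matrix $B$ by three operations.

1. Divide $\Phi$ into $k$ groups of $k$ coordinates. Route group $i$ into the plane $[k]^2\times\{i\}$.
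2. In each of these planes, map the $k$ routed coordinate vectors to the corresponding columns of $Q$.
3. On each line perpendicular to the planes, map the unit vector $(\sin\theta,\dots,\sin\theta,\sqrt{1-k\sin^2\theta})$ to the first coordinate vector.

By routing and Lemma 3.4(a), this takes $O(k)$ Givens layers. For an input $x\in\mathbb R^\Phi$, the contents of the first $k$ planes after operation 2 sum to $Qx$, and the last plane contains zero. Hence $B_{\Phi,\Phi}=\sin\theta\,Q$.

*Step 3: amplification.* Let $\Xi=2P_\Phi-I$, which is a Givens layer. For a unit vector $x\in\mathbb R^\Phi$, put $y=Qx$. There are unit vectors $x',y'\perp\mathbb R^\Phi$ such that

$$Bx=\sin\theta\,y+\cos\theta\,y',\qquad B^\top y=\sin\theta\,x+\cos\theta\,x'.$$

It follows that $Bx'=\cos\theta\,y-\sin\theta\,y'$. On the span of $y$ and $y'$, the matrices $-\Xi$ and $B\Xi B^\top$ are the reflections fixing $y'$ and $Bx$, respectively. Applying them in this order increases the angle from $y'$ by $2\theta$. Since $(2p+1)\theta=\pi/2$, the matrix

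$$\widehat Q=(-B\Xi B^\top\Xi)^pB$$

maps $x$ to $Qx$. It is orthogonal, so $\widehat Q=Q\oplus Q'$ for some orthogonal $Q'$. It uses $O(k^{3/2})$ Givens layers.

*Step 4: restoring the workspace.* By the real normal form, $U_{\Phi,\Phi}=Q\Theta Q^\top$, where $Q$ is orthogonal and $\Theta$ is a direct sum of orthogonal blocks of size at most two. If $\Phi$ is ordered along a Hamiltonian path, then $\Theta\oplus I$ is a Givens layer. The factor $Q'$ cancels in

$$U=\widehat Q\,(\Theta\oplus I)\,\widehat Q^\top,$$

which completes the proof. ∎

## 5 Concluding Remarks

On quasi-uniform planar meshes, a single Sparse FEONet can be exact, have depth of optimal order, and carry a layerwise stability bound equal to the true sensitivity of the discrete problem. At that depth, constraining every layer to be a contraction, with one scalar gain at the output, excludes no linear finite element solution operator. These are existence results, and we make no claim that training finds such weights.

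Two gaps remain. For planar meshes with $N\gg D^2$, we have not determined whether the logarithm in (5) is necessary. In three dimensions, the worst-case depth needed for the optimal stability constant lies between the orders $h^{-1}$ and $h^{-3/2}$. A lower bound above $h^{-1}$ would show that optimal stability requires extra depth in space, although it does not in the plane.
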